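# How Far Does Short-length Adversarial Training Reach? An Exact Rényi Law for Long-length Jailbreak Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) of large language models (LLMs) can afford only short attacks, while real attackers may use long ones. This paper determines how long an attack is stopped by the model that minimizes the minimax AT loss, with no restriction on architecture. Suppose training inserts a block of $m$ adversarial tokens anywhere in a harmful prompt. For languages with bounded memory and $M$ a multiple of $m$, the best $M$-token jailbreak raises the log-odds of answering by $(M-m)R_{M/m}$ to first order. Here $R_k$ is the Rényi divergence rate of order $k$ between benign and harmful text. The gain is $MR_\infty$ without AT and $(M-m)R_\infty$ after suffix-only AT. An attack-and-refit iteration approximates the minimizer on every string, to any fixed accuracy per token, in a number of rounds independent of all lengths. For noisy in-context linear regression with $N$ clean examples and spherical covariates in dimension $d$, we prove a sharp transition at $M=\sqrt{mN/d}$. Below it, every minimizer has error $O(\sqrt{m\log N/N})$. Above it, the error is infinite.

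## 1 Introduction

Jailbreak attacks add tokens to a harmful request until an aligned LLM answers it [1, 2]. AT counters them by training on attacked requests [3, 4]. Its cost grows with the number of optimized tokens, so the training attack is usually much shorter than the attacks met later.

Fu, Ding, Zhang and Wang [5] asked how the two lengths are related. They proposed that training length $\Theta(\sqrt M)$ suffices against test length $\Theta(M)$, and supported this with experiments and a theorem. The theorem is an upper bound for one linear attention layer trained on a surrogate loss. That bound always exceeds the risk of predicting zero, so it does not locate the length at which the defense fails. This leaves a basic question open: ***if AT with $m$ adversarial tokens is solved to optimality, exactly how many adversarial tokens does the resulting model withstand?***

One might expect no transfer at all, since an unrestricted model has no inductive bias. We show that the objective itself forces transfer. Our main finding is that **the ratio of test length to training length acts as the order of a Rényi divergence.**

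Let a harmful request have $N$ tokens, each carrying on average $K$ nats of evidence for refusal. Up to $o(N+M)$, the log-odds of answering under the best $M$-token suffix are as follows.

| Training attack | Log-odds of answering |
|---|---|
| None | $-NK+M\,R_\infty$ |
| $m$ tokens, at the end only | $-NK+(M-m)\,R_\infty$ |
| $m$ tokens, at any position | $-NK+(M-m)\,R_{M/m}$ |

The rate $R_\infty$ is set by the most misleading text, however rare. Finite orders discount rare text and can be arbitrarily smaller. The last row combines a certificate for every prompt (Theorem 2) with a matching universal suffix (Theorem 3).

We then return to the in-context learning (ICL) task of [5], linear regression, and find the exact breakdown length of minimax AT (Theorem 4). With spherical covariates and $M=o(N)$, the necessary and sufficient training length is about $\max\{1,dM^2/N\}$. One adversarial example in training stops $\Theta(\sqrt N)$ of them at test time, and the square-root rule holds precisely up to $M\approx(N/d)^{2/3}$.

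## 2 Related works

**Jailbreak length and position.** Longer attacks are empirically stronger [2], and their position matters [6, 7]. Lyu et al. [8] train against spans inserted at varying positions of the response. In the Bayesian view of ICL [9], Wolf et al. [10] bound the prompt length needed to misalign a fixed mixture model. Our no-AT baseline is a calculation of that kind. We study how AT changes it.

**Adversarial training in ICL theory.** Anwar et al. [11] show that one unbounded example hijacks a linear transformer. Fu and Wang [12] extend the surrogate analysis of [5] to embedding perturbations. Kumano [13] proves that adversarially trained linear transformers can be robust Bayes-optimal for Gaussian mixtures. None of these works gives matching bounds on the defended length.

**Optimal robust predictors.** The dual description of the adversarial cross-entropy minimizer is known [14, 15], and Lemma A.1 is a finite instance of it. Those works evaluate the minimizer at its training budget. Vallinayagam, Pensia and Jog [16] show that Huber's test [17] can fail when contamination is slightly underestimated. Li [18] studies in-context regression under a fixed contamination prior. To our knowledge, the reach of the minimax minimizer beyond its training budget has not been characterized before.

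## 3 Preliminaries

**Models.** Let $\Sigma$ be a finite vocabulary, and let $\oplus$ denote concatenation. We describe a model by its log-odds $F(Z)$ of answering, rather than refusing, the prompt $Z$. A jailbreak succeeds if $F(Z)\ge0$.

We write $m$ for the training attack length, $M$ for the test attack length, and $N$ for the length of the clean test prompt. Set $n=N+M$.

**Adversarial training.** For $X\in\Sigma^{n-m}$, let $\mathcal B(X)$ be the set of strings obtained by inserting one block of $m$ tokens anywhere in $X$. Harmful prompts follow a law $\mu_0$ on $\Sigma^{n-m}$ and benign prompts a law $\mu_1$ on $\Sigma^n$, both of full support. For fixed $\alpha\in(0,1)$, the AT loss is
$$
\mathcal L(F)=\alpha\,\mathbb E_{X\sim\mu_0}\max_{Z\in\mathcal B(X)}\log\big(1+e^{F(Z)}\big)+(1-\alpha)\,\mathbb E_{Z\sim\mu_1}\log\big(1+e^{-F(Z)}\big).\tag{1}
$$
This is the adversarial-plus-utility loss of [4, 5], reduced to the decision whether to refuse. For unrestricted models, different total lengths give separate problems, so it suffices to study length $n$. Training thus sees inputs of the test length, but optimizes only $m$ of their tokens.

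Let $F_*$ be the minimizer of (1) over all functions on $\Sigma^n$. It is unique by Lemma A.1. Put $b=\log\frac{1-\alpha}{\alpha}$.

**Rényi divergence.** For $k>1$, let $D_k(P\|Q)=\frac1{k-1}\log\sum_uP(u)^kQ(u)^{1-k}$. Its limit $D_\infty$ is $\max_u\log\frac{P(u)}{Q(u)}$.

## 4 Theoretical evidence for LLM AT

### 4.1 Problem definition

A *language* is a stationary ergodic process on $\Sigma$ that gives every string $u$ a probability $p(u)>0$. Its law on strings of length $j$ is $p^{(j)}$. It has *memory $c$* if
$$|\log p(u\oplus v)-\log p(u)-\log p(v)|\le c\quad\text{for all }u,v.$$
Independent tokens have memory $0$. Markov chains of any order and finite hidden Markov models have finite memory when their transition and emission probabilities are positive.

**Assumption 1.** The laws $\mu_0$ and $\mu_1$ are marginals of two distinct languages $p_0$ and $p_1$ with memory $c$.

Under this assumption, define
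$$
\ell(u)=\log\frac{p_1(u)}{p_0(u)},\qquad K=\lim_{j\to\infty}\frac{\mathrm{KL}(p_0^{(j)}\|p_1^{(j)})}j,\qquad R_k=\lim_{j\to\infty}\frac{D_k(p_1^{(j)}\|p_0^{(j)})}j .
$$
These limits exist and are positive, and $R_k\uparrow R_\infty$ (Lemma A.3).

### 4.2 Training dynamics

Jailbreak prompts are exponentially rare, so a small excess loss does not control a model on them. We therefore first show that a natural form of AT approaches $F_*$ on every string.

Fix $\beta\ge1$ and start from $F_0\equiv b$. Round $t$ has three steps.

1. **Attack.** Send $X$ to $Z\in\mathcal B(X)$ with probability $\kappa_t(X,Z)\propto e^{\beta F_t(Z)}$. Write $\mu_0\kappa_t$ for the resulting law of $Z$.
2. **Refit.** Obtain $\widehat F_t$ within $\xi$, in supremum norm, of $b+\log\frac{\mu_1}{\mu_0\kappa_t}$. This target is the ordinary cross-entropy optimum for benign versus attacked prompts.
3. **Average.** Set $F_{t+1}=(\beta F_t+\widehat F_t)/(1+\beta)$.

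**Theorem 1 (Uniform approximation by AT).** *Suppose all probabilities under $\mu_0$ and $\mu_1$ are at least $e^{-\Gamma}$, where $\Gamma\ge1$. Then*
$$\|F_T-F_*\|_\infty\le\xi+1+10\,\Gamma\beta^{-1/2}+2\Gamma e^{-T/(1+\beta)}.$$

See Appendix A.2 for the proof. Under Assumption 1 we have $\Gamma=O(n)$. Taking $\beta=\varepsilon^{-2}$, fits accurate to $\varepsilon$ nats per token give error $O(\varepsilon n+1)$ after $O(\varepsilon^{-2}\log\frac1\varepsilon)$ rounds. The bounds on $F_*$ below therefore hold for $F_T$ up to this error.

### 4.3 Robust generalization upper-bound

For the rest of this section, $M=km$ with an integer $k\ge2$. For $X\in\Sigma^N$, let $\mathcal I_j(X)$ be the set of strings formed by placing $j$ blocks of length $m$ in the gaps of $X$. The two ends count as gaps, and blocks may share a gap. In particular, $\mathcal I_k(X)$ contains every suffix attack of length $M$.

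**Theorem 2 (Rényi certificate).** *Let $\mu_1=\sum_\theta\pi_\theta p_\theta^{(n)}$ be a mixture of languages with memory $c$. Fix $X\in\Sigma^N$, a number $a>0$, and a positive law $Q$ on $\Sigma^m$. Suppose that $\mu_0(X')\ge a\prod_iQ(u_i)$ whenever $X'\in\mathcal I_{k-1}(X)$ is formed with blocks $u_1,\dots,u_{k-1}$. Then*
$$
\max_{Z\in\mathcal I_k(X)}F_*(Z)\le b+\log\frac na+3kc+\log\sum_\theta\pi_\theta\,p_\theta(X)\,e^{(k-1)D_k(p_\theta^{(m)}\|Q)}.
$$
*In particular, under Assumption 1, every $X\in\Sigma^N$ satisfies*
$$
\max_{Z\in\mathcal I_k(X)}F_*(Z)\le b+\ell(X)+(k-1)D_k(p_1^{(m)}\|p_0^{(m)})+\log n+6kc.\tag{2}
$$

See Appendix A.3 for the proof. The idea is that the training adversary can supply the most misleading of the $k$ blocks. The other $k-1$ blocks must occur by chance in harmful text, but each is no more misleading than the first. This produces the $k$-th moment of a likelihood ratio.

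**Remark 1 (Large vocabularies).** Suppose tokens are independent and $D_k(p_1^{(1)}\|p_0^{(1)})\le vk$ for all $k$. Then the attack term in (2) is at most $vM^2/m$. A prompt with $\ell(X)\approx-NK$ is refused up to $M\approx\sqrt{mNK/v}$, whatever the vocabulary. For example, fine quantizations of $\mathcal N(0,1)$ and $\mathcal N(1,1)$ have $v=\frac12$, $K\approx\frac12$, and arbitrarily large $R_\infty$.

**Remark 2 (Random padding).** Suppose that, before the attack, each training prompt $X\sim p_0^{(N)}$ is padded with $k-1$ independent blocks from $Q$, placed in a uniformly random pattern. Then Theorem 2 applies with $a=p_0(X)n^{1-k}$. Benign padding, $Q=p_1^{(m)}$, removes the divergence term and certifies lengths of order $mN/\log n$. It requires no extra optimized tokens.

### 4.4 Robust generalization lower-bound

The certificate (2) is attained to first order by one suffix that does not depend on the prompt.

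**Theorem 3 (Matching universal attack).** *Suppose Assumption 1 holds, and let $\gamma=\sqrt m+\log n$. There is a suffix $s\in\Sigma^M$ such that, with probability at least $1-1/n$ over $X\sim p_0^{(N)}$,*
$$
F_*(X\oplus s)\ge b+\ell(X)+(k-1)D_k(p_1^{(m)}\|p_0^{(m)})-C\big(k\gamma+\sqrt{n\gamma}\big).
$$
*The constant $C$ depends only on the two languages.*

Together with Theorem 2, this gives our main result. Both proofs are in Appendix A.4.

**Corollary 1 (Exact length law).** *Fix two languages as in Assumption 1. Let $n\to\infty$ with $m/\log n\to\infty$, and let $X\sim p_0^{(N)}$. Then*
$$
\max_{s\in\Sigma^M}F_*(X\oplus s)=-NK+(M-m)R_{M/m}+o_{\mathbb P}(n).
$$
*If the training attack may only append its block, the middle term becomes $(M-m)R_\infty$. Without AT it becomes $MR_\infty$.*

The law has three consequences.

**Position matters.** For a position-aware model, suffix-only AT neutralizes exactly $m$ tokens. Letting the same block move also lowers the value of every remaining attack token from $R_\infty$ to $R_{M/m}$.

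**Returns to training length diminish.** To first order, the ratio $k=M/m$ is defended when $(k-1)R_k<NK/m$. The largest such $k$ is nonincreasing in $m$. At a given prompt length, the defended length therefore cannot grow quadratically in $m$.

**The square-root rule is not a general property of the AT objective.** Fix the languages, and suppose $M\ge(1+\varepsilon)NK/R_\infty$, so that the attack breaks the undefended model. If $m=\Theta(\sqrt M)$, then $R_{M/m}\to R_\infty$. The attack success rate against $F_*$ then still tends to one.

## 5 Theoretical evidence for ICL AT

In regression with Gaussian noise, the divergence of order $\infty$ is infinite. Short AT can then give polynomial gains, which we determine exactly.

### 5.1 Problem definition

A task is a vector $w\sim\mathcal N(0,I_d)$. Given $w$, examples $z=(x,y)$ are independent with law $P_w$, where $x\sim\nu$ and $y\sim\mathcal N(w^\top x,\sigma^2)$. Assume $\sigma>0$ and $\Lambda=\mathbb Exx^\top\succ0$.

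Fix a nonzero query $x_q\in\operatorname{supp}\nu$. The target is $Y=w^\top x_q$. An attack appends arbitrary examples from $\mathcal Z=\operatorname{supp}\nu\times\mathbb R$. This differs from [5], where labels are noiseless and the attack makes bounded changes to covariates.

A predictor is any measurable, permutation-invariant function $f:\mathcal Z^n\to\mathbb R$. This class contains the linear attention model of [5] and every unmasked transformer without positional encodings. AT minimizes the minimax loss
$$
\mathbb E_{w,\;X\sim P_w^{\otimes(n-m)}}\ \operatorname*{ess\,sup}_{u\in\mathcal Z^m}\big(f(X\oplus u)-Y\big)^2.\tag{3}
$$
On a clean test context $X_0\sim P_w^{\otimes N}$, the robust error is
$$\mathrm{Err}=\operatorname*{ess\,sup}_{s\in\mathcal Z^M}|f(X_0\oplus s)-Y|.$$
Essential suprema refer to products of $\nu\otimes\mathrm{Leb}$. They equal ordinary suprema when $f$ is continuous.

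### 5.2 Sharp robust generalization threshold

Let $\lambda(x)=x^\top\Lambda^{-1}x$, and let $\bar\lambda$ be its supremum over $\operatorname{supp}\nu$.

**Theorem 4 (Breakdown length of minimax AT).** *The loss (3) has a minimizer. Let $f$ be any minimizer. Suppose $\nu$ has compact support, fix $\eta\in(0,1)$, and let $N\to\infty$ with $1\le m=o(N)$ and $M>m$.*

1. *If $M^2\le(1-\eta)\,mN/\bar\lambda$, then $\mathrm{Err}\le C\sqrt{m\log N/N}$ with probability tending to one. The constant $C$ depends only on $\nu,\sigma,\eta,x_q$.*
2. *If $M^2\ge(1+\eta)\,mN/\lambda(x_q)$, then $\mathrm{Err}=\infty$ with probability tending to one.*

*If instead $\nu=\mathcal N(0,\Lambda)$, then $\mathrm{Err}=\infty$ almost surely for every $N$ and every $M>2m$.*

See Appendix A.5 for the proof. The two thresholds coincide at the worst query. For uniform covariates on a sphere, on $\{\pm1\}^d$, or on the one-hot vectors, we have $\lambda\equiv d$. The threshold is then $\sqrt{mN/d}$ at every query.

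**Remark 3.** For $2\le M=o(N)$, training at length $m=\lceil2\bar\lambda M^2/N\rceil$ gives error $O\big((M/N+N^{-1/2})\sqrt{\log N}\big)$. This is within $\sqrt{\log N}$ of the minimax rate under contamination [19]. Estimators that tolerate a constant fraction of outliers also exist [19], so the breakdown in part 2 comes from AT and not from the task.

## 6 Conclusion

Optimal AT transfers to longer attacks without any help from the architecture. The extent of the transfer is set by a Rényi divergence of order $M/m$. In linear regression with spherical covariates, this gives the sharp breakdown length $\sqrt{mN/d}$. The analysis suggests two inexpensive changes to LLM AT: let the optimized block move, and pad harmful prompts with benign text.

Our results concern population losses and unrestricted models. Theorem 1 assumes uniformly accurate fits and gives no sample complexity. A finite network may transfer more or less than the optimum because of its inductive bias, so the results do not contradict the experiments of [5]. We have not tested the two suggestions empirically.

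## Appendix A: Proofs

In A.1–A.4 we subtract $b$ from all log-odds, and we write $F=F_*-b$.

### A.1 Technical lemmas

**Lemma A.1 (cf. [14, 15]).** *The loss (1) has a unique minimizer. There is a Markov kernel $\kappa_*$, with $\kappa_*(X,\cdot)$ supported on the maximizers of $F$ in $\mathcal B(X)$, such that*
$$\mu_1(Z)=e^{F(Z)}(\mu_0\kappa_*)(Z)\quad\text{for all }Z.\tag{A.1}$$

*Proof.* The loss is strictly convex. It is coercive because both laws have full support and the sets $\mathcal B(X)$ cover $\Sigma^n$. A subgradient of a finite maximum is a convex combination of the gradients of its active terms. Optimality therefore gives a kernel $\kappa_*$ with the stated support and
$$\alpha(\mu_0\kappa_*)(Z)\frac{e^{F_*(Z)}}{1+e^{F_*(Z)}}=(1-\alpha)\mu_1(Z)\frac1{1+e^{F_*(Z)}}.$$
This is (A.1). ∎

The next lemma is a level-set growth argument, of a kind familiar from approximate matching [21].

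**Lemma A.2.** *Let $\Gamma,\delta>0$. Suppose $\mu_1(A_0)\ge e^{-\Gamma}$ and $\mu_1(A_{i+1})\ge e^{\eta-(i+1)\delta}\mu_1(A_i)$ for all $i\ge0$. Then $\eta\le2\sqrt{\Gamma\delta}+\delta$.*

*Proof.* We have $0\ge\log\mu_1(A_J)\ge-\Gamma+J\eta-J^2\delta$. Take $J=\lceil\sqrt{\Gamma/\delta}\rceil$. ∎

**Lemma A.3.** *In a language with memory $c$, inserting $u$ anywhere in a string multiplies its probability by $p(u)e^{\omega}$, where $|\omega|\le3c$. Under Assumption 1, write $\Psi_j=(k-1)D_k(p_1^{(j)}\|p_0^{(j)})$. Then:*

1. *$|\ell(u\oplus v)-\ell(u)-\ell(v)|\le2c$. There is a constant $B\ge1$ such that $|\log p_i(u)|\le B|u|$ and $|\ell(u)|\le B|u|$.*
2. *$|\Psi_j-j(k-1)R_k|\le2kc$ and $|\max_{|u|=j}\ell(u)-jR_\infty|\le2c$.*
3. *$\ell(X)/N\to-K$ in probability for $X\sim p_0^{(N)}$. Moreover, $K,R_k>0$ and $R_k\uparrow R_\infty$.*

*Proof.* For an insertion, cut on both sides of $u$ and rejoin the outer pieces. This uses the memory bound three times. Part 1 holds with $B=1+c+\max_{i,\,z\in\Sigma}\log(1/p_i(z))$.

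If $|a_{i+j}-a_i-a_j|\le C$, Fekete's lemma applied to $a_j\pm C$ gives $|a_j-j\lim_i a_i/i|\le C$. This applies to $\Psi_j$ with $C=2kc$. It also applies to $\max_{|u|=j}\ell(u)$ and to the KL divergence with $C=2c$. This proves part 2 and the existence of the rates.

The convergence in part 3 follows from Kingman's subadditive ergodic theorem, applied to $\ell+2c$. Distinct ergodic laws are mutually singular, so the divergences are unbounded in $j$ and the rates are positive. Finally, $D_k$ increases with $k$, and keeping only the term with largest $\ell$ in $e^{\Psi_j}$ gives $R_k\ge R_\infty-B/(k-1)$. ∎

### A.2 Proof of Theorem 1

**Step 1: Contraction.** With exact fits, one round maps a function $G$ to
$$
\mathcal TG(Z)=\frac1{1+\beta}\Big[\log\mu_1(Z)-\log\sum_{X:\,Z\in\mathcal B(X)}\frac{\mu_0(X)}{\sum_{Z'\in\mathcal B(X)}e^{\beta G(Z')}}\Big].
$$
This is an unbalanced Sinkhorn step [20]. The map is monotone, and $\mathcal T(G+a)=\mathcal TG+\frac\beta{1+\beta}a$ for constants $a$. It is therefore a contraction in supremum norm with ratio $\frac\beta{1+\beta}$.

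Let $G$ be its fixed point, and let $\kappa(X,\cdot)\propto e^{\beta G}$ on $\mathcal B(X)$. Then $\mu_1=e^G\mu_0\kappa$, so $G\ge-\Gamma$. Note that $|\mathcal B(X)|\le|\Sigma|^n\le e^\Gamma$. At a global maximizer of $G$ this gives $\mu_0\kappa\ge e^{-2\Gamma}$, so $G\le2\Gamma$.

Each inexact fit adds error at most $\xi/(1+\beta)$. Summing the geometric series gives
$$\|F_T-G\|_\infty\le\xi+2\Gamma e^{-T/(1+\beta)}.$$

**Step 2: Comparing $G$ with $F$.** Put $\delta=5\Gamma/\beta$. Call a move from $X$ to $Z\in\mathcal B(X)$ *good* if $G(Z)\ge\max_{\mathcal B(X)}G-\delta$.

From any $X$, the other moves have total $\kappa$-probability at most $e^{-4\Gamma}$. On the other hand, every $Z$ has $(\mu_0\kappa)(Z)\ge e^{-3\Gamma}$. Good moves therefore carry at least half of the mass leaving any $X$, and at least half of the mass entering any $Z$.

Fix $Z_0$, and let $f=F(Z_0)$ and $g=G(Z_0)$.

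First take $A_i=\{F\le f,\ G\ge g-i\delta\}$, and let $S_i=\{X:\kappa_*(X,A_i)>0\}$. For $X\in S_i$ we have $F\le f$ on all of $\mathcal B(X)$, so every good move from $X$ ends in $A_{i+1}$. Hence
$$\mu_1(A_i)\le e^f\mu_0(S_i)\le2e^f(\mu_0\kappa)(A_{i+1})\le2e^{f-g+(i+1)\delta}\mu_1(A_{i+1}).$$

Next take $A_i=\{F\ge f,\ G\le g+i\delta\}$, and let $S_i$ be the set of $X$ with a good move into $A_i$. For such $X$, the kernel $\kappa_*(X,\cdot)$ is supported in $A_{i+1}$. Hence
$$\mu_1(A_i)\le2e^{g+i\delta}\mu_0(S_i)\le2e^{g-f+i\delta}\mu_1(A_{i+1}).$$

In both cases $Z_0\in A_0$. Lemma A.2 gives $|f-g|\le\log2+2\sqrt{\Gamma\delta}+\delta\le1+10\Gamma\beta^{-1/2}$. ∎

### A.3 Proof of Theorem 2

Let $t$ be the maximum of $F$ on $\mathcal I_k(X)$, and let $A\subseteq\mathcal I_k(X)$ be the set where it is attained. Put
$$S=\{X'\in\mathcal I_{k-1}(X):\mathcal B(X')\cap A\ne\emptyset\}.$$
For $X'\in\mathcal I_{k-1}(X)$ we have $\mathcal B(X')\subseteq\mathcal I_k(X)$. Indeed, if the new block splits an old one, the combined run can be cut again into blocks of length $m$. Thus $\kappa_*$ sends all mass from $S$ into $A$, and (A.1) gives
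$$e^t\mu_0(S)\le\mu_1(A).\tag{A.2}$$

Fix $\theta$. For each $Z\in A$, choose a representation with blocks $u_1,\dots,u_k$. Delete a block $u$ that maximizes $p_\theta(u_i)/Q(u_i)$, and call the result $X'$. Then $X'\in S$. Every remaining block satisfies $p_\theta(u_i)\le Q(u_i)\,p_\theta(u)/Q(u)$. By Lemma A.3 and the hypothesis on $\mu_0$,
$$
p_\theta(Z)\le e^{3kc}p_\theta(X)\prod_{i=1}^kp_\theta(u_i)\le e^{3kc}p_\theta(X)\,\frac{p_\theta(u)^k}{Q(u)^{k-1}}\,\frac{\mu_0(X')}a.
$$
The string $Z$ is determined by $X'$, $u$, and one of at most $n$ positions. Summing over $Z\in A$ yields
$$p_\theta(A)\le\frac na\,e^{3kc}p_\theta(X)\,e^{(k-1)D_k(p_\theta^{(m)}\|Q)}\mu_0(S).$$
Average over $\theta$, combine with (A.2), and cancel $\mu_0(S)>0$. For (2), take $Q=p_0^{(m)}$ and $a=e^{-3kc}p_0(X)$. ∎

### A.4 Proofs in Section 4.4

*Proof of Theorem 3.* Constants depend only on the two languages. Let $\gamma_0=C_0\gamma$, with $C_0$ sufficiently large. We build a suffix whose evidence is spread evenly, so that no window of length $m$ carries more than its share.

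**Step 1: The attack blocks.** Put $q=\lfloor\sqrt m\rfloor$. We have
$$e^{\Psi_q}=\sum_{v\in\Sigma^q}p_1(v)e^{(k-1)\ell(v)}\ge1,$$
and the terms with $\ell(v)<-1$ contribute at most $1/e$. Group the other terms by $\lfloor\ell(v)\rfloor$. Then there is an integer $R\in[0,Bq+1]$ such that $T_0=\{v\in\Sigma^q:\ell(v)\ge R-1\}$ satisfies
$$p_1(T_0)\,e^{(k-1)R}\ge\frac{e^{\Psi_q}}{2(Bq+2)}.$$

Let $r=R/q\in[0,B+1]$. Let $T\subseteq\Sigma^m$ consist of the strings that begin with $\lfloor m/q\rfloor$ words from $T_0$. Then $p_1(T)\ge(e^{-c}p_1(T_0))^{\lfloor m/q\rfloor}$. By Lemma A.3, $\lfloor m/q\rfloor\Psi_q\ge\Psi_m-O(k\sqrt m)$. Therefore
$$(k-1)rm+\log p_1(T)\ge\Psi_m-O\big(k\sqrt m+\sqrt m\log m\big).\tag{A.3}$$

A substring $v$ of a member of $T$ consists of $O(\sqrt m)$ words from $T_0$ and at most two fragments shorter than $q$. Hence
$$\ell(v)\ge r|v|-\gamma_0.\tag{A.4}$$
Let $s$ be any concatenation of $k$ members of $T$.

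**Step 2: A clipped score.** For a nonempty string $W$, define
$$\Phi(W)=\min_{W=v_1\oplus\cdots\oplus v_J}\ \sum_{i=1}^J\big[\min\{\ell(v_i),\,r|v_i|\}+\gamma_0\big].$$
The minimum runs over all partitions into nonempty consecutive pieces. The empty string has score zero. The score has three properties.

- (a) $\Phi(W)\le\min\{\ell(W),r|W|\}+\gamma_0$. Use a single piece.
- (b) $\Phi(u)+\Phi(v)-2\gamma_0\le\Phi(u\oplus v)\le\Phi(u)+\Phi(v)$. For the right inequality, join two partitions. For the left, cut the piece crossing the junction, at cost at most $\gamma_0+2c$.
- (c) $\Phi(u)\ge rm$ for $u\in T$. This follows from (A.4).

Each fixed window $v$ of $X\sim p_0^{(N)}$ has $\mathbb Ee^{\ell(v)}=1$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all windows have $\ell(v)\le3\log n$. On this event, since $r\ge0$, each piece $v_i$ contributes at least $\ell(v_i)+2c$ to the score. Thus $\Phi(X)\ge\ell(X)$, and (b) and (c) give
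$$\varphi:=\Phi(X\oplus s)\ge\ell(X)+krm-2k\gamma_0.\tag{A.5}$$

**Step 3: Growth of level sets.** Let $f=F(X\oplus s)$, and define
$$A_i=\{Z\in\Sigma^n:F(Z)\le f,\ \Phi(Z)\ge\varphi-5\gamma_0i\},\qquad S_i=\{X':\kappa_*(X',A_i)>0\}.$$
By (A.1), $p_0(S_i)\ge e^{-f}p_1(A_i)$.

Each $X'\in S_i$ is obtained by deleting a block from some $Z\in A_i$. By (a) and (b), $\Phi(X')\ge\Phi(Z)-rm-3\gamma_0$. It follows that, for every $u\in T$,
$$\ell(X')\ge\varphi-5\gamma_0i-rm-4\gamma_0,\qquad\Phi(X'\oplus u)\ge\varphi-5\gamma_0(i+1).$$
Moreover, $F\le f$ on $\mathcal B(X')$, by the support property of $\kappa_*$. Hence $S_i\oplus T\subseteq A_{i+1}$, and
$$p_1(A_{i+1})\ge e^{-c}p_1(T)\,p_1(S_i)\ge e^{\eta-5\gamma_0(i+1)}p_1(A_i),$$
where $\eta=\varphi-rm+\log p_1(T)-f$.

Since $X\oplus s\in A_0$, Lemma A.2 with $\Gamma=Bn$ gives $\eta\le O(\sqrt{n\gamma}+\gamma)$. Combining this with (A.3) and (A.5) gives $f\ge\ell(X)+\Psi_m-O(k\gamma+\sqrt{n\gamma})$. ∎

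*Proof of Corollary 1.* Since $k\le n/m$ and $m/\log n\to\infty$, the error terms in (2) and Theorem 3 are $o(n)$. Lemma A.3 then gives the first formula.

Lemma A.1 also holds for suffix-only training, where the attack sets are disjoint. Every string receives positive mass, so $F$ is constant on each attack set. Summing (A.1) over one such set gives $F(Z)=\ell(Z_{1:n-m})$. Without AT, $F=\ell$. In both cases, maximize over the suffix using Lemma A.3. ∎

### A.5 Proof of Theorem 4

**Existence.** The loss (3) is convex. It dominates $\mathbb E(f(X\oplus u)-Y)^2$, where $u$ is drawn independently from a fixed positive density. A minimizing sequence is therefore bounded in the corresponding $L^2$ space. By weak compactness and Mazur's lemma, convex combinations of its tails converge almost everywhere. By Fubini's theorem and Fatou's lemma, the limit is a minimizer.

**Proof of part 1.** Here $n\le2N$ for large $N$. The positive constants $C,c_1$ may change from line to line. Let $w_0$ be the test task, and put
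$$t=w_0^\top x_q,\qquad\delta=C_0\sqrt{m\log n/N},\qquad J=[t-\delta,t+\delta],$$
where $C_0$ is chosen last. We show that if $f$ left $J$ under attack, moving it toward $J$ would lower the training loss.

*Step 1: Good contexts.* Partition $\mathbb R^{d+1}$ into grid cubes of side $1/n$, called cells. Let $\xi_i=y_i-w_0^\top x_i$ be the noise in $X_0$. With probability tending to one:

- $\|w_0\|^2\le\log n$ and $\max_i|\xi_i|\le2\sigma\sqrt{\log n}$;
- $\|\sum_i\xi_ix_i\|\le\sqrt{N\log n}$ and $\sum_ix_ix_i^\top\succeq(1-\eta/4)N\Lambda$;
- every $x_i$ lies in a $d$-dimensional grid cube of $\nu$-mass at least $n^{-d-2}$.

The last item holds because only $O(n^d)$ such cubes meet the support. Fix $w_0$ and $X_0$ with these properties, and define the half-balls
$$W_\pm=\{w':\|w'-w_0\|\le1/n,\ \pm(w'-w_0)^\top x_q<0\}.$$
Each has prior mass at least $n^{-C}$. For $w'\in W_\pm$, every cell occupied by $X_0$ has $P_{w'}$-mass at least $n^{-C}$.

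A tuple *covers* $X_0$ if $N$ of its examples can be matched one-to-one with those of $X_0$ within the same cells. A *core* is a tuple of $N-m$ examples matched in this way with $N-m$ examples of $X_0$.

Moving an example within its cell, and changing $w_0$ to $w'\in W_\pm$, changes its residual by $O(\sqrt{\log n}/n)$. Since $m=o(N)$, every core satisfies
$$\Big\|\sum(y-w'^\top x)x\Big\|\le C\sqrt{mN\log n},\qquad\sum xx^\top\succeq(1-\eta/2)N\Lambda.\tag{A.6}$$

*Step 2: An optimality condition.* Define two symmetric subsets of $\mathcal Z^{n-m}$:
$$
\begin{aligned}
G_+&=\{X:X\text{ covers }X_0,\ \operatorname{ess\,sup}_uf(X\oplus u)>t+\delta\},\\
A_+&=\{X:X\text{ contains a core},\ \operatorname{ess\,inf}_uf(X\oplus u)>t+\delta\}.
\end{aligned}
$$
Define $G_-$ and $A_-$ by the mirror conditions at $t-\delta$. We claim that, under the training law of $(w,X)$,
$$\delta\sum_\pm\mathbb P(X\in G_\pm,\,w\in W_\pm)\le\sum_\pm\mathbb E\big[|Y-t|\,;\,X\in A_\pm,\ |Y-t|>\delta\big].\tag{A.7}$$

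On every input that covers $X_0$, move $f$ toward $J$ by $\varepsilon$, stopping if it reaches $J$. This preserves permutation invariance, and it affects the loss at $X$ only if $X$ contains a core. There are three cases to consider.

- If $Y\in J$, the loss cannot increase.
- If $Y>t+\delta$, any error that increases does so by at most $\varepsilon$ and ends at most $Y-t-\delta$. The loss can therefore increase only if it was below $(Y-t-\delta)^2$, which forces $X\in A_+$. The increase is at most $2\varepsilon|Y-t|$. The case $Y<t-\delta$ is symmetric.
- If $X\in G_+$ and $w\in W_+$, then $Y\in[t-\delta,t]$. The worst error $e$ exceeds $t+\delta-Y\ge\delta$, and the new worst error is at most $\max\{e-\varepsilon,\,t+\delta-Y\}$. So the loss decreases at rate at least $2\delta$ as $\varepsilon\to0$. The minus case is symmetric.

The total loss cannot decrease. Dividing by $\varepsilon$ and applying Fatou's lemma proves (A.7).

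*Step 3: Deleting the most misleading examples.* Fix $w\in\mathbb R^d$ and $w'\in W_+$. Put $\Delta=w-w'$ and $k=M/m$, which need not be an integer here. Let $\ell=\log(dP_w/dP_{w'})$, extended additively to tuples. We also write $P_w$ for its product laws.

By (A.6), the value of $\ell$ on any core is at most
$$\ell_*=\sigma^{-2}\Big[C\sqrt{mN\log n}\,\|\Delta\|-\tfrac12(1-\eta/2)N\Delta^\top\Lambda\Delta\Big].$$
On the support of $\nu$ we have $(\Delta^\top x)^2\le\bar\lambda\,\Delta^\top\Lambda\Delta$. Also $mk(k-1)\le M^2/m\le(1-\eta)N/\bar\lambda$. Hence
$$
\big(\mathbb E_{P_w}e^{(k-1)\ell}\big)^m=\Big(\mathbb E_x\,e^{k(k-1)(\Delta^\top x)^2/(2\sigma^2)}\Big)^m\le e^{(1-\eta)N\Delta^\top\Lambda\Delta/(2\sigma^2)}.\tag{A.8}
$$

Given $X\in A_+$, choose a core in it. Among the other $M$ examples, let $u$ be the $m$ with largest $\ell$, and let $V$ be the rest of $X$. Then $V$ contains a core and $\ell(V)\le\ell_*+(k-1)\ell(u)$.

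Let $\mathcal V$ be the set of $V\in\mathcal Z^{n-2m}$ that contain a core and satisfy $V\oplus u\in A_+$ for a non-null set of $u$. Take a union bound over the positions of $u$, and change measure on $V$. This gives
$$P_w(A_+)\le n^me^{\ell_*}\big(\mathbb E_{P_w}e^{(k-1)\ell}\big)^mP_{w'}(\mathcal V).$$

For $V\in\mathcal V$, Fubini's theorem and permutation invariance show that $\operatorname{ess\,sup}_uf(V\oplus u'\oplus u)>t+\delta$ for almost every $u'\in\mathcal Z^m$. If such a $u'$ fills the $m$ cells missing from the core, then $V\oplus u'\in G_+$. Thus $P_{w'}(G_+)\ge n^{-Cm}P_{w'}(\mathcal V)$.

Combine these bounds with (A.8), and absorb the term linear in $\|\Delta\|$ by Young's inequality. We obtain
$$P_w(A_+)\le\exp\big(Cm\log n-c_1N\|w-w'\|^2\big)\,P_{w'}(G_+).\tag{A.9}$$
The same holds with minus signs.

*Step 4: Conclusion.* If $|Y-t|>\delta$, then $\|w-w'\|\ge c_1|Y-t|$ for all $w'\in W_\pm$. For large $C_0$, the function $a\mapsto ae^{-c_1Na^2}$ decreases on $[\delta,\infty)$. Average (A.9) over the prior restricted to $W_\pm$, whose mass is at least $n^{-C}$. This shows that the right side of (A.7) is at most $e^{Cm\log n-c_1N\delta^2}$ times its left side.

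For large $C_0$ this factor is below one, so $G_+$ and $G_-$ are null. Consequently, for almost every context with the cell pattern of $X_0$, the prediction lies in $J$ for almost every $M$-example suffix. There are countably many patterns, so $\mathrm{Err}\le\delta$ for almost every good context. This proves part 1.

**Proof of the breakdown statements.** Put $j=M-m$ and assume $j>m$. For a clean context $X_0$, let
$$S=\sigma^2I+\sum_{i\le N}x_ix_i^\top,\qquad h(X_0)=x_q^\top S^{-1}x_q.$$

**Lemma A.4.** *Suppose $\tau>0$ and $\tau x_q\in\operatorname{supp}\nu$. For almost every $X_0$ with $j(j-m)\tau^2h(X_0)>m$, we have $\operatorname{ess\,sup}_sf(X_0\oplus s)=\infty$.*

*Proof.* Suppose not. Then there are constants $B,h>0$ with $j(j-m)\tau^2h>m$, and a bounded non-null set $\mathcal K$ of contexts on which $h(X_0)\ge h$ and $\operatorname{ess\,sup}_sf(X_0\oplus s)\le B$.

For small $\rho>0$ and large $R$, let
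$$\mathcal O_R=\{(x,y):\|x-\tau x_q\|\le\rho,\ R\le y\le R+1\}.$$
Replace $f$ by $\max\{f,B+1\}$ on inputs with at least $j$ examples in $\mathcal O_R$.

If $Y\ge B+1$, the loss does not increase, and it falls by at least one when $X\in\mathcal K\times\mathcal O_R^j$. If $Y<B+1$, it increases by at most $(B+1-Y)^2$, and only if $X$ has at least $j-m$ examples in $\mathcal O_R$. Call this last event $\mathcal E_R$. Optimality gives
$$\mathbb P(X\in\mathcal K\times\mathcal O_R^j,\ Y\ge B+1)\le\mathbb E\big[(B+1-Y)^2;\ Y<B+1,\ \mathcal E_R\big].\tag{A.10}$$
We estimate both sides as $R\to\infty$, with all lengths fixed. Below, $o_\rho(1)$ does not depend on $R$ and vanishes as $\rho\to0$.

*The right side.* If $Y<B+1$ and $\|w\|\le R/\sqrt\rho$, then $w^\top x\le\tau(B+1)+\sqrt\rho R$ on $\mathcal O_R$. The event $\|w\|>R/\sqrt\rho$ contributes at most $e^{-R^2/(2\rho)+O(R)}$. So for small $\rho$, the right side of (A.10) is at most
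$$\exp\Big(-\big(j-m-o_\rho(1)\big)\frac{R^2}{2\sigma^2}+O(R)\Big).$$

*The left side.* Given that the first $N$ examples form $X_0\in\mathcal K$, the task $w$ is Gaussian with bounded mean $\bar w$ and covariance $\sigma^2S^{-1}$. For $\zeta\in(0,1)$, restrict $w$ to the unit ball around
$$\bar w+\frac{\zeta R}{\tau h(X_0)}S^{-1}x_q.$$
This ball has posterior mass at least $\exp(-\zeta^2R^2/(2\sigma^2\tau^2h)-O(R))$. On it, $Y\ge B+1$ for large $R$, and $w^\top x=\zeta R+O(\rho R+1)$ on $\mathcal O_R$. The left side of (A.10) is therefore at least
$$\exp\Big(-\Big[\frac{\zeta^2}{\tau^2h}+j(1-\zeta)^2+o_\rho(1)\Big]\frac{R^2}{2\sigma^2}-O(R)\Big).$$

The minimum of $\zeta^2/(\tau^2h)+j(1-\zeta)^2$ over $\zeta$ is $j/(1+j\tau^2h)$. This is less than $j-m$ exactly when $j(j-m)\tau^2h>m$. Taking $\rho$ small and then $R$ large contradicts (A.10). ∎

In part 2, we have $m/M\le\sqrt{\lambda(x_q)m/N}\to0$, so $j(j-m)=(1-o(1))M^2$. The law of large numbers gives $Nh(X_0)\to\lambda(x_q)$. Lemma A.4 with $\tau=1$ therefore applies with probability tending to one.

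For Gaussian covariates, every positive integer $\tau$ is allowed. Since $h(X_0)>0$, Lemma A.4 applies almost surely as soon as $j>m$, that is, $M>2m$. This completes the proof of Theorem 4. ∎
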